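# How Low Can Message Passing Complexity Go? Graph Isomorphism at the Price of One Virtual-Node Hop

Claude

*Autonomous unpublished manuscript*

## Abstract

Message Passing Complexity (MPC) measures how hard a task is for a GNN architecture, and has been proposed as a quantity that architectures should minimize. We determine its minimum. On graphs with $n$ nodes and at most $m$ edges, one architecture gives *every* task complexity at most $\log(n+m)+O(\log\log n)$. On regular graphs, this is essentially the cost of copying one feature through a virtual node. Yet the architecture is no more expressive than the Weisfeiler-Leman (WL) test, so the published theorem that infeasible tasks have infinite MPC is false. We replace that theorem by a lower bound for all architectures. It shows that our construction is optimal among WL-bounded architectures up to an additive $O(\log\log n)$, and it determines the trade-off with depth up to polylogarithmic factors. Finally, we repair the definition and show that the drop to logarithmic complexity persists for a feasible task: the parity of $n$ features has optimal complexity $\log n+\log\log n\pm O(1)$.

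## 1 Introduction

The WL test bounds what standard Message Passing Neural Networks (MPNNs) can compute [2, 3], but it does not say which computable tasks are difficult. Kemper, Wollschläger and Günnemann [1] introduced MPC to fill this gap. They drop the messages of the WL test at random and take the negative logarithm of the probability that the surviving information determines the answer.

They make two claims for this measure. It should retain the impossibility results of expressivity theory, and it should serve as an objective for architecture design. They evaluate it on several existing architectures. We ask what happens if the objective is actually optimized: *how small can MPC become without any gain in expressivity?*

The answer depends on two properties of the loss model. First, each node receives exactly one message in expectation, so the information reaching a node behaves like a critical branching process. Such a process reaches size $Q$ with probability of order $1/Q$. A suitable architecture can therefore collect $Q$ messages at cost $\log Q$. Second, a lost message is missing from every computation that uses it. Losses thus act as random node identifiers.

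Our contributions are as follows.

- We show that the Infeasibility theorem of [1] fails, and we give a modified measure for which it holds (§3).
- We construct one WL-bounded architecture on which all tasks have logarithmic MPC, and we prove a lower bound for arbitrary architectures (§4).
- We deduce that the optimum on $r$-regular graphs is $\log(nr)\pm O(\log\log n)$, find its dependence on depth, and determine the optimum for parity up to an additive constant (§5).

All proofs are in Appendix A.

## 2 Background

**Notation.** Input graphs are finite, simple and undirected, with node features $X_u$. For a graph family $\mathcal G$, let $\mathcal G_V$ be its set of graph-node pairs. A task is an isomorphism-invariant function $f_v(G)$ on $\mathcal G_V$. The finest task is $\mathrm{iso}_v(G)$, the isomorphism type of $(G,v)$. Logarithms are natural.

**Architectures.** As in [1], an architecture $\mathcal M=(t,L)$ runs $L$ layers of message passing on a transformed graph $t(G)$ containing the nodes of $G$. This graph may be directed, as in the treatment of DimeNet in [1]. We write $N(y)$ for the in-neighbors of $y$ in $t(G)$ and set $d_y=|N(y)|+1$.

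Write $(G,v)\equiv(H,w)$ if WL does not distinguish $G$ from $H$ and gives $v$ and $w$ equal colors in every round. An architecture is **WL-bounded** if
$$(G,v)\equiv(H,w)\implies \mathrm{WL}^L_v(t(G))=\mathrm{WL}^L_w(t(H)).$$
Some restriction is needed, since otherwise $t$ could write the answer into the features.

**Message Passing Complexity.** Let $Z^l_{uy}\sim\mathrm{Bernoulli}(1/d_y)$ be independent. The lossyWL colors on $t(G)$ are $\kappa_y^0=X_y$ and
$$\kappa^l_y=\mathrm{HASH}\Big(Z^l_{yy}\kappa^{l-1}_y,\ \{\!\{Z^l_{uy}\kappa^{l-1}_u : u\in N(y)\}\!\}\Big).$$
Here HASH is injective and $0$ is reserved for lost messages. A color *determines* $f$ if $f$ is constant on the pairs in $\mathcal G_V$ that can produce this color. Then
$$\mathrm{MPC}_{\mathcal M}(f_v,G)=-\log\mathbb P\big[\kappa^L_v\text{ determines }f\big].$$
This is the definition of [1], in the form given in its appendix. Enlarging $\mathcal G$ can only increase MPC.

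## 3 Limitations of the Infeasibility Theorem

Call $f$ *infeasible* at $(G,v)$ if some $(H,w)\in\mathcal G_V$ satisfies $\mathrm{WL}^L_w(t(H))=\mathrm{WL}^L_v(t(G))$ and $f_w(H)\ne f_v(G)$. The Infeasibility theorem of [1] states that MPC is infinite exactly in this case. Infinite MPC does imply infeasibility. The converse fails even for standard MPNNs, where $t(G)=G$.

**Proposition 1 (Losses add information).** *For standard MPNNs:*

*(a) On $\{C_6,2C_3\}$ with constant features and $L=3$, deciding whether a node lies on a triangle is infeasible, but has finite MPC on $C_6$.*

*(b) On connected graphs with $n\ge2$ nodes and $L=2n$, every task has finite MPC everywhere.*

The proof in [1] assumes that any loss pattern on one graph can be imitated on a WL-equivalent graph. However, two branches of the computation tree may end at different nodes in $G$ and at the same node in $H$. Losses can then give them different colors only in $G$.

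This suggests a repair. View $\mathrm{WL}^L_w(t(H))$ as a computation tree. A *pruning* of $(H,w)$ is obtained by replacing any collection of its proper subtrees by $0$. Define $\mathrm{MPC}^\circ$ like MPC, but require $f$ to be constant on all pairs of which $\kappa_v^L$ is a pruning.

**Proposition 2 (Repair).** *We have $\mathrm{MPC}^\circ\ge\mathrm{MPC}$. Moreover, $\mathrm{MPC}^\circ_{\mathcal M}(f_v,G)=\infty$ if and only if $f$ is infeasible at $(G,v)$.*

The error would matter little if infeasible tasks always had very large MPC. We now show that they need not.

## 4 Minimizing Message Passing Complexity

### 4.1 One architecture for all tasks

Let $\mathcal G_{n,m}$ consist of all graphs with $n\ge3$ nodes, at most $m\le\binom n2$ edges, and arbitrary features. Set $s=n+2m$ and
$$C=\lceil96\log n\rceil,\qquad R=\lceil8(C+3)\log(2C+2)\rceil,\qquad Q=\lceil8(96R)^3s\log(2s)\rceil.$$

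**Theorem 3 (Collapse).** *For each integer $1\le T\le Q$, there is a WL-bounded architecture $\mathcal M$ of depth $T+R+5$ such that, for every task on $\mathcal G_{n,m}$ and every pair $(G,v)$,*
$$\mathrm{MPC}_{\mathcal M}(f_v,G)\le\lceil Q/T\rceil\log(16Q)+9.$$
*For $T=Q$, this is $\log(n+m)+(4+o(1))\log\log n$. The graph $t(G)$ can be chosen either undirected, or directed and of polynomial size.*

**Construction.** A *slot* is an ordered pair $(a,b)$ of equal or adjacent nodes of $G$. There are at most $s$ slots. We keep $G$ and attach to each node $v$ a tree of height $h=T+R+3$. Each tree node has a *state*. For each of its successor states it has $D$ children, indexed by $1,\dots,D$. The number $D=n^{O(1)}$ is fixed in A.3.

| Level | State | Successor states |
|---|---|---|
| $0,\dots,T$ | $v$ | $v$ |
| $T+1$ | $v$ | $(v,a,b)$ for every slot $(a,b)$ |
| $T+2$ | $(v,a,b)$ | $(0,v),\ (1,a),\ (2,b)$ |
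| $T+3,\dots,h-1$ | $(p,u)$ | $(p,u)$ |
| $h$ | $(p,u)$ | none |

Nodes on level $T+2$ are *probes*, and nodes on level $T+3$ are *readers*.

Level $h+1$ consists of *terminals* shared by all trees. There is a *coin* $(u,c)$ with label $(\text{coin},c,X_u)$ for each input node $u$ and each $c\in[C]$. There are also three *tags* $p\in\{0,1,2\}$ with labels $(\text{tag},p,|E(G)|)$. A leaf in state $(p,u)$ is joined to tag $p$ and to the $C$ coins of $u$.

On level $L=h+2$, each terminal has $2P$ *pendant* neighbors. For each bit $\beta$, exactly $P$ of them have the feature $(\text{label},\beta)$. We fix $P$ larger than the number of other neighbors of any terminal, over all of $\mathcal G_{n,m}$. The remaining new nodes have a blank feature. New features are distinct from input features.

For the directed version, orient each new edge toward the lower level, take $P=1$, and merge tree nodes with equal level, state and index. This leaves $n^{O(1)}$ nodes.

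Intuitively, the losses at the coins assign an identifier to each input node. A probe occasionally reports the identifiers of the root and of both ends of one slot. A single rare event, in which the branching process becomes large, makes enough probes visible to report every slot.

### 4.2 The capacity of message loss

The next theorem bounds how much an architecture can gain from losses. It places no restriction on $t$ or on the size of $t(G)$.

**Theorem 4 (Capacity).** *Let $\mathcal M=(t,L)$ be any architecture and $f$ any task. Let $\mathcal F\subseteq\mathcal G_V$ consist of pairs with the same color $\mathrm{WL}^L_v(t(G))$. For every integer $K\ge2$, the task takes at most $(2K)^{5K}$ values on the pairs in $\mathcal F$ satisfying*
$$\mathrm{MPC}_{\mathcal M}(f_v,G)\le\max\Big\{\log K,\ \frac K{L+1}\Big\}-2.$$

The reason is that the runs on members of $\mathcal F$ differ only in where two branches meet at the same node. Each meeting removes one individual from a critical population, so $K$ meetings occur with probability at most $1/K$. Their positions can usually be described with $O(K\log K)$ bits, however large $t(G)$ is.

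## 5 The Optimum on Fundamental Tasks

**Identifying the graph.** Let $\mathcal R_{n,r}$ be the family of $r$-regular graphs on $[n]$ with constant features. Define
$$\mathrm{OPT}_L=\inf_{\mathcal M}\ \sup_{f,\,(G,v)}\mathrm{MPC}_{\mathcal M}(f_v,G),$$
where $\mathcal M$ ranges over WL-bounded architectures with at most $L$ layers.

**Theorem 5 (Optimum).** *Let $3\le r\le n/2$, with $nr$ even and $n$ sufficiently large. On $\mathcal R_{n,r}$,*
$$\log(nr)-\log\log n-O(1)\ \le\ \mathrm{OPT}_\infty\ \le\ \log(nr)+(4+o(1))\log\log n.$$
*For $L\ge\log^2n$, the value $\mathrm{OPT}_L$ is within a factor $(\log n)^{O(1)}$ of $1+nr/L$. For each architecture, the lower bounds hold for $\mathrm{iso}$ at every node of all but an $e^{-nr/8}$ fraction of the graphs.*

Taking $r\approx n/2$ and applying Theorem 3 with $m=\binom n2$ shows that the optimum over all $n$-node graphs is $2\log n\pm O(\log\log n)$.

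For comparison, [1] bounds the cost of copying one feature through a virtual node on an $r$-regular graph by $\log(n(r+2))$. Our architecture identifies the whole graph for an additional $O(\log\log n)$. Nevertheless, none of its instantiations can distinguish any two graphs in $\mathcal R_{n,r}$.

**Higher-order architectures.** Define $k$-WL-bounded architectures by using $k$-WL in the relation $\equiv$. On sparse graphs, no fixed order improves on Theorem 3 by more than $O(\log\log n)$.

**Corollary 6.** *For fixed $k$, every $k$-WL-bounded architecture has $\mathrm{MPC}(\mathrm{iso}_v,G)\ge\log n-\log\log n-O_k(1)$ at some pair in the family $\mathcal G_{n,m}$, for a suitable $m=O_k(n)$.*

**Aggregating features.** The drop to logarithmic complexity does not depend on the failure of the Infeasibility theorem. Fix a graph on $[n]$, give node $u$ the feature $(u,x_u)$, and let $x$ range over $\{0,1\}^n$. Call an architecture *oblivious* if $t(G)$ has a fixed undirected topology and each of its nodes carries either a blank feature or a copy of one prescribed input feature. This allows rewiring, virtual nodes and replication.

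**Theorem 7 (Parity).** *The infimum over oblivious architectures of the MPC of $f_v=x_1\oplus\dots\oplus x_n$ is $\log n+\log\log n\pm O(1)$. The same holds for $\mathrm{MPC}^\circ$. At depth $L$, both complexities are at least $n/(L+1)-1$.*

A single fully connected layer solves this task directly and has MPC $n\log n$. Both measures therefore favor a much deeper and larger network by an exponential margin.

## 6 Limitations & Future Work

Our results are asymptotic statements about the measure. We make no claim that the constructed networks train well, and we do not dispute the correlations that [1] observes for small architectures. The results do suggest that MPC should be optimized under explicit limits on depth and size.

Three questions remain open. The coefficient of $\log\log n$ in Theorem 5 is only confined to $[-1,4]$. Our undirected construction for $T=Q$ has exponential size, and we do not know whether polynomial size suffices without directed edges. Finally, we have not determined the optimum of $\mathrm{MPC}^\circ$ for general feasible tasks when $t$ may not precompute them.

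## 7 Related Work

**Randomness and expressivity.** DropGNN [4] uses random node deletions to separate WL-equivalent graphs. It already exhibits an outcome that is possible on one cycle and impossible on another, which is the mechanism of Proposition 1(a). Random features increase expressivity [5] and give universality at a fixed graph size [6]. Nerem et al. [7] build identifiers from logarithmically many random bits per node, as our coins do, and prove lower bounds on the number of trials. Verifying random identifiers by means of a known network size is a classical idea in anonymous computing [8]. These works do not treat the regime of MPC, where a node receives one message on average and all information must reach a single root.

**Lower bounds.** Loukas [9] bounds the communication needed to compute isomorphism classes. In MPC, messages have unlimited size, and the scarce resource is the number of meetings between branches. Our encoding of these meetings resembles the classification of walks by coincidences used by Broder and Shamir [10].

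**Branching processes.** Lemmas 8 and 9 adapt standard estimates for critical Galton–Watson processes [11]. We include their short proofs. To our knowledge, the minimum of MPC over architectures has not been studied before.

## 8 Conclusion

On $r$-regular graphs, the best WL-bounded architecture has worst-case MPC $\log(nr)\pm O(\log\log n)$, even though this worst case includes tasks it cannot solve. Attaining the optimum requires depth nearly linear in the number of edges. Comparing colors with prunings restores the connection to expressivity, while the logarithmic optimum for parity remains.

## A Proofs

**Extended notation.** A node *hears* another in a given layer if the corresponding message survives. Since HASH is injective, a color can be read as a tree whose children are the colors heard. A node is *visible at depth $i$* if a chain of surviving messages carries its layer-$(L-i)$ color to the root. We use the elementary inequality
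$$(1-y/d)^d\ge(1-y/2)^2\qquad(d\ge2,\ 0\le y\le1).\tag{1}$$

### A.1 Infeasibility and its repair

**Proof of Proposition 1.** (a) Both graphs are 2-regular, so the task is infeasible. Root $C_6$ at node $0$. In layer 1, let the nodes $-1,0,1,2$ hear, respectively, nothing, only themselves, only one neighbor, and everything. Let all later messages survive. The root color then contains four different layer-1 colors. This is impossible in a component with three nodes, so the color determines the task.

(b) Number the nodes $u_1,\dots,u_n$ and let all self-messages survive. In layer $i\le n$, let the messages from neighbors survive at $u_i$ and nowhere else. The layer-$n$ color of $u_i$ then reveals $i$ and $X_{u_i}$. Let all later messages survive. By connectivity, the root color contains the layer-$(n+1)$ color of every node.

Suppose $(H,w)$ produces the same color. Matching the $n$ distinct layer-$n$ colors gives a feature-preserving bijection $\phi:V(G)\to V(H)$. The layer-$(n+1)$ color of $u$ occurs in $H$, and its self-message shows that it belongs to $\phi(u)$. It also lists all neighbors, so $\phi$ is an isomorphism. Following self-messages from the root gives $\phi(v)=w$. ∎

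**Proof of Proposition 2.** Every color that a pair can produce is a pruning of that pair. This gives the inequality. Pairs with equal WL colors have the same prunings, so infeasibility implies $\mathrm{MPC}^\circ=\infty$. Conversely, with positive probability no message is lost. The resulting color contains no $0$, so it is a pruning only of pairs with the same WL color. If $f$ is feasible, it is constant on these pairs. ∎

### A.2 Critical branching

**Lemma 8 (Amplification).** *In a complete $D$-ary tree with $D\ge2$, let each node hear each child independently with probability $1/D$.*

*(a) For $T\ge1$, at least $T/8$ nodes are visible at depth $T$ with probability at least $1/(8T)$.*

*(b) Suppose the height is $R_k=\lceil8(k+2)\log(2k)\rceil$ and each leaf hears each of $k$ terminals independently with probability $1/(k+2)$. Then all terminals are visible with probability at least $1/(16R_k)$.*

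*Proof.* (a) Let $a_i$ count the visible nodes at depth $i$. The offspring distribution has mean 1 and variance at most 1, so $\mathbb Ea_T=1$ and $\mathbb Ea_T^2\le T+1$. For $\sigma_i=\mathbb P[a_i>0]$, inequality (1) gives
$$\sigma_{i+1}=1-(1-\sigma_i/D)^D\le\sigma_i-\sigma_i^2/4.$$
Hence $1/\sigma_{i+1}\ge1/\sigma_i+1/4$ and $\sigma_T\le4/T$. Outcomes with $a_T<T/8$ thus contribute at most $1/2$ to $\mathbb Ea_T$. Cauchy–Schwarz gives $\mathbb P[a_T\ge T/8]\ge1/(4(T+1))\ge1/(8T)$.

(b) Given at least $R_k/8$ visible leaves, some terminal is missed with probability at most $ke^{-R_k/(8(k+2))}\le1/2$. Now apply (a). ∎

**Lemma 9 (Population bound).** *Consider generations $0,\dots,L$ of a population that starts with one individual. In each generation, a rule depending on the past lets each individual reproduce, marks it, or discards it. Each reproducing individual independently has $\mathrm{Bin}(d,1/d)$ children, with $d$ depending on the past. Let $Y_i$ be the size of generation $i$ plus the number of individuals marked in earlier generations. For every $K>0$,*
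$$\mathbb P\big[\max_iY_i\ge K\big]\le\min\{1/K,\ e^{1-K/(L+1)}\}.$$

*Proof.* Suppose $z$ individuals reproduce in generation $i$, and $\rho$ have been marked up to and including that generation. Then $z+\rho\le Y_i$, and the conditional mean of $Y_{i+1}$ is $z+\rho$. So $Y_i$ is a supermartingale starting at 1.

For $\theta=1/(i+2)$, we have $\theta\le e^\theta-1\le1/(i+1)$. Therefore
$$\mathbb E\big[e^{\theta Y_{i+1}}\mid\text{past}\big]\le e^{(e^\theta-1)z+\theta\rho}\le e^{Y_i/(i+1)}.$$
So $e^{Y_i/(i+1)}$ is a supermartingale starting at $e$. The maximal inequality for nonnegative supermartingales gives both bounds. ∎

### A.3 Proof of Theorem 3

Set
$$j=\lceil Q/T\rceil,\qquad q=\frac{(16Q)^{-j}}{2e},\qquad B=\big\lceil(h+1)^2\log(2e/q)\big\rceil,\qquad D=2nB^2.$$
Then $j\le D=n^{O(1)}$.

**Step 1: The architecture is WL-bounded.** Let $(G,v)\equiv(H,w)$, and let $\chi$ be the joint stable WL coloring. The *type* of a state is obtained by replacing input nodes by their $\chi$-colors, recording for a probe whether $a=b$. Partition the nodes of the undirected graphs $t(G)$ and $t(H)$ as follows:

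- tree nodes, including the roots, by the sequence of types on their path from the root;
- coins $(u,c)$ by $(\chi(u),c)$, and tags by $p$;
- pendants by their bit and the class of their terminal.

Features are constant on classes. We check that a node's class also determines its number of neighbors in each class.

For tree nodes, this holds because $\chi$ is stable and both graphs have equally many slots of each type. For pendants it is immediate. Each choice of a root, a slot and $p$ corresponds to exactly $D^h$ leaves. The number of leaves of a given class adjacent to the coin $(u,c)$ is therefore $D^h$ times the number of probe states of a given type with $u$ in position $p$. This depends only on $\chi(u)$. For tags, it depends only on the number of probe states of that type.

By induction on the round, WL colors are constant on classes. The directed version is handled in the same way, classifying merged nodes by level and type and counting only in-neighbors.

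**Step 2: Losses create identifiers.** A *signal* is a layer-1 color containing a pendant feature. Let $I_G(u)$ be the set of signals among the colors of the coins of $u$.

A terminal has $2P\le d\le3P$. For either bit, it hears no pendant with that bit with probability $(1-1/d)^P\in[1/2,3/4]$. Thus it hears a prescribed bit and not the other with probability at least $1/8$.

For $u\ne u'$ and fixed $c$, the coins $(u,c)$ and $(u',c)$ consequently have two different signals with probability at least $1/32$. These events are independent over $c$. Let $\mathcal E_1$ be the event that every pair $u\ne u'$ has such a $c$ and that all three tags have signals. Then
$$\mathbb P[\mathcal E_1]\ge\Big(1-\tbinom n2e^{-C/32}\Big)4^{-3}\ge\frac1{128}.$$

**Step 3: Every slot is reported.** Fix the root $v$. In this step and the next, we use only the messages from level $i+1$ to level $i$ in layer $L-i$, for $i\le h$.

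A reader is *complete* if all its $C+1$ terminals are visible from it. A probe is *complete* if it hears a complete reader in each of its three successor states. Let $\mathcal E_2$ be the event that every slot has a complete probe visible from $v$. It involves only layers $2,\dots,L$, so it is independent of $\mathcal E_1$.

First consider an *ideal* process on the tree. An inner node with $k$ children hears each with probability $1/k$. A leaf hears each of its terminals with probability $1/(C+3)$.

By Lemma 8(b), a reader is complete with probability at least $1/(16R)$. A probe hears a complete reader in a given state with probability at least $1-e^{-1/(48R)}\ge1/(96R)$. The three states are independent, so a probe is complete with probability at least $(96R)^{-3}$.

The root hears at least $j$ children with probability at least
$$\tbinom DjD^{-j}(1-1/D)^{D-j}\ge j^{-j}/e.$$
Apply Lemma 8(a) to $j$ of them and use $Q\le jT\le2Q$. With probability at least $(8jT)^{-j}/e\ge2q$, at least $Q/8$ nodes on level $T+1$ are visible.

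Each such node has $D$ probes per slot and hears each with probability at least $1/(sD)$. A given slot is then missed with probability at most
$$\exp\Big(-\frac{Q}{8s(96R)^3}\Big)\le\frac1{2s}.$$
A union bound shows that $\mathcal E_2$ has ideal probability at least $q$.

**Step 4: From the ideal process to lossyWL.** Let $W$ be the visible subtree on levels $0,\dots,h$ in the ideal process. Lemma 9 gives $\mathbb P[|W|>B]\le e^{1-B/(h+1)^2}\le q/2$.

Apply an independent uniform permutation to the indices of each group of siblings with equal state. This preserves the ideal law, $|W|$ and $\mathcal E_2$. Afterwards, two given nodes with different parents have equal indices with probability $1/D$, and siblings are never merged. Conditional on $\mathcal E_2$ and $|W|\le B$, the merging map is therefore injective on $W$ with probability at least $1-B^2/D\ge1/2$. All three conditions hold together with ideal probability at least $q/4$.

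Fix a subtree $W_0$ with at most $B$ nodes on which merging is injective. The ideal probability of $W=W_0$ is a product with one factor for each heard or unheard child of a node of $W_0$. In either version of $t(G)$, the probability that the visible messages form exactly $W_0$, or its image, is the corresponding product of actual probabilities. Distinct subtrees give disjoint events.

An inner node has at most $n$ incoming messages besides those from its $k\ge D$ children. Its actual survival probability thus lies between $(1-n/D)/k$ and $1/k$. The actual product is at least $(1-n/D)^B\ge1/2$ times the ideal one. Given $W_0$, the leaves hear their terminals independently with probability at least $1/(C+3)$, and $\mathcal E_2$ is increasing in these messages. Summing over $W_0$ gives $\mathbb P[\mathcal E_2]\ge q/8$.

**Step 5: The color identifies the graph.** Suppose $\mathcal E_1\cap\mathcal E_2$ holds and some run on $(H,w)$, with $H\in\mathcal G_{n,m}$, produces the same root color.

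Levels change by at most one along an edge. A signal at depth $L-1$ of a root color therefore belongs to a terminal, and the path to it advances one level at every step.

For each slot $(a,b)$ of $G$, the color tree has a vertex at depth $T+2$ with three particular children. They contain the signals of tags $0,1,2$, together with $I_G(v),I_G(a),I_G(b)$, respectively. In the run on $H$, this vertex must be a probe, say in state $(w,a',b')$. The tags identify the states of the three children. Hence
$$I_G(v)\subseteq I_H(w),\qquad I_G(a)\subseteq I_H(a'),\qquad I_G(b)\subseteq I_H(b').\tag{2}$$

Let $\Phi(u)=\{x\in V(H):I_G(u)\subseteq I_H(x)\}$. Applying (2) to the slot $(u,u)$ shows that $\Phi(u)$ is nonempty. These sets are pairwise disjoint by $\mathcal E_1$, because $I_H(x)$ contains at most one signal for each $c$. Both graphs have $n$ nodes, so $\Phi(u)=\{\phi(u)\}$ for a bijection $\phi$.

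Each $I_G(u)$ is nonempty and its signals contain $X_u$, so $\phi$ preserves features. By (2), it maps $v$ to $w$ and slots to slots. Being injective, it maps edges to edges. The tags show that $|E(G)|=|E(H)|$, so $\phi$ is an isomorphism.

The root color thus determines every task with probability at least $q/1024$. Since $\log(2048e)<9$, the theorem follows. ∎

### A.4 Proof of Theorem 4

The idea is to describe a run by a transcript whose probability, whenever it is positive, does not depend on the graph.

**Transcripts.** Let $U$ be the common computation tree of the pairs in $\mathcal F$, with a fixed breadth-first order. A vertex $y$ at depth less than $L$ has $d_y$ children, one of which represents the self-message.

For each $(G,v)\in\mathcal F$, fix an identification of $U$ with the computation tree of $t(G)$ at $v$. This gives a map $\pi$ from $U$ to the nodes of $t(G)$. It sends the self-child of $y$ to $\pi(y)$ and the other children bijectively to $N(\pi(y))$.

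We explore a run as follows. The root is the first *arrival*. Arrivals are numbered and processed in breadth-first order. An arrival $y$ at depth $i$ is of one of three kinds.

- It is *inert* if $i=L$ or $d_y=1$. Its color is deterministic and can be read from $U$. We do not expand it.
- It is a *repeat* if it is not inert and an earlier arrival at depth $i$ has the same image under $\pi$. We record the number of $y$ and the number of the first such arrival. We do not expand it.
- Otherwise it is *fresh*. We reveal the messages into $\pi(y)$ in layer $L-i$. The children whose messages survive become arrivals.

Different fresh arrivals reveal different random variables. The *transcript* is $(A,\lambda)$, where $A\subseteq U$ is the set of arrivals and $\lambda$ is the set of recorded pairs. It determines the root color without reference to $G$: work upward by depth, and let each repeat copy the color of its fresh partner.

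For fixed $\lambda$, consider the following process on $U$ alone. Leave unexpanded the inert arrivals and those whose numbers are listed as repeats in $\lambda$. Expand every other arrival $y$ using independent coins of bias $1/d_y$. Let $\nu_\lambda$ be the law of the resulting arrival set. If $(A,\lambda)$ is possible for a pair in $\mathcal F$, its probability for that pair is
$$\prod_{y\text{ fresh}}d_y^{-c_y}(1-1/d_y)^{d_y-c_y}=\nu_\lambda(A),\tag{3}$$
where $c_y$ is the number of children of $y$ in $A$.

**Most transcripts are short.** Call a transcript *short* if it has at most $K$ repeats and at most $4K^2$ arrivals. We claim that, for every pair in $\mathcal F$,
$$\mathbb P[\text{not short}]\le\delta:=\min\{3/K,\ e^{1-K/(L+1)}\}.\tag{4}$$

Apply Lemma 9, marking the repeats and discarding the inert arrivals. The second bound in (4) is trivial if $K<L+1$. Otherwise, $\max_iY_i<K$ implies fewer than $K$ repeats and fewer than $(L+1)K\le K^2$ arrivals. This proves the second bound.

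For the first bound, Lemma 9 shows that more than $K$ repeats occur with probability at most $1/K$. To bound $|A|$, put
$$x=1-\frac1K,\qquad\theta=\frac{4x}{(1+x)^2}=1-\frac1{(2K-1)^2}.$$
Let $\xi$ be the number of new arrivals created by processing one arrival. For all three kinds, (1) or $\xi=0$ gives $\mathbb E[x^\xi\mid\text{past}]\ge((1+x)/2)^2=x/\theta$. Hence
$$\theta^{\#\text{processed}}\,x^{\#\text{pending}}$$
is a submartingale starting at $x$. The exploration is finite, so $\mathbb E[1-\theta^{|A|}]\le1/K$. If $|A|>4K^2$, then $1-\theta^{|A|}\ge1-1/e>1/2$. This event therefore has probability at most $2/K$, which proves (4).

**Counting.** Take $F$ pairs in $\mathcal F$ that satisfy the MPC bound and have distinct values of $f$. Each produces a color determining $f$ with probability at least
$$e^2\min\{1/K,\ e^{-K/(L+1)}\}\ge2\delta.$$
By (4), each does so with a short transcript with probability at least $\delta$.

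A transcript whose color determines $f$ is possible for at most one of the chosen pairs. Short transcripts involve at most $(4K^2)^{2K}$ different sets $\lambda$. Summing (3) over these sets gives
$$F\delta\le\sum_\lambda\sum_A\nu_\lambda(A)\le(2K)^{4K}.$$
Finally, $1/\delta\le e^K\le(2K)^K$, so $F\le(2K)^{5K}$. ∎

### A.5 Complexity bounds in §5

**Proof of Theorem 5.** For the upper bounds, apply Theorem 3 with $m=nr/2$. Use $T=Q$ for unrestricted depth and $T=\min\{Q,L-R-5\}$ otherwise. For large $n$, the assumption $L\ge\log^2n$ gives $R+5\le L/2$. Hence
$$\mathrm{OPT}_L\le(1+2Q/L)\log(16Q)+9,$$
where $Q=nr(\log n)^{O(1)}$.

For the lower bounds, put $\mu=r/(n-1)$ and $\eta=-\mu\log\mu-(1-\mu)\log(1-\mu)$. By [12, Eq. (1.1) and Corollary 1.5], uniformly for $1\le r\le n-2$ with $nr$ even,
$$|\mathcal R_{n,r}|\sim\sqrt2\,e^{1/4}\,e^{-\binom n2\eta}\binom{n-1}r^n.$$
We use the standard bounds $\binom{n-1}r\ge e^{(n-1)\eta}/\sqrt{8r}$ and $(n-1)\eta\ge r\log\frac{n-1}r$. For large $n$, they give
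$$\frac1n\log\frac{|\mathcal R_{n,r}|}{n!}\ \ge\ \frac r2\log\frac{n-1}r-\frac12\log(8r)-\log n\ \ge\ \frac r4.$$
Indeed, for $3\le r\le n^{0.1}$ the middle expression is at least $0.1\,r\log n-O(r)$. For $n^{0.1}<r\le n/2$ it is at least $\frac r2\log1.9-O(\log n)$.

All graph-node pairs from $\mathcal R_{n,r}$ are WL-equivalent. Theorem 4 therefore applies to all of them for any WL-bounded architecture. Choose $f=\mathrm{iso}$ and $K=\lfloor nr/(80\log n)\rfloor$, so that $(2K)^{5K}\le e^{nr/8}$. At most $n!\,e^{nr/8}$ labeled graphs have a node with
$$\mathrm{MPC}\le\max\{\log K,\ K/(L+1)\}-2.$$
They form at most an $e^{-nr/8}$ fraction of $\mathcal R_{n,r}$. This proves both lower bounds. ∎

**Proof of Corollary 6.** By [13], there are non-isomorphic graphs $G_0,G_1$ of equal order $c_k$ that $k$-WL does not distinguish. Take $\ell=\lfloor(n-1)/c_k\rfloor$ disjoint blocks. Block $i$ is a copy of $G_0$ or $G_1$ with $i$ appended to its features. Fill up with isolated nodes and choose one of them as the root.

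The resulting $2^\ell$ pairs have $O_k(n)$ edges and are pairwise non-isomorphic. They are $k$-WL-equivalent, since this equivalence is preserved by disjoint unions. Choose $K=\Theta_k(n/\log n)$ with $(2K)^{5K}<2^\ell$ and apply Theorem 4. ∎

**Proof of Theorem 7.** A color containing all $n$ input features determines the parity. If the feature of $u$ is absent, flipping $x_u$ leaves the color unchanged. Thus MPC and $\mathrm{MPC}^\circ$ both equal $-\log\mathbb P[\text{all input features are visible}]$. This event requires at least $n$ visible nodes at depth $L$. Lemma 9, with repeated nodes discarded, gives the depth bound.

For the general lower bound, assume that $L\ge1$ and that the root is not isolated, since otherwise the complexity is infinite for $n\ge2$. Every visible node then has $d\ge2$. Let $z$ count the nodes visible at depth $L-1$. Each node hears one message in expectation, so $\mathbb Ez\le1$.

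Condition on these nodes. Let $\mu_u$ be the sum of the survival probabilities of the layer-1 messages sent to them by carriers of $(u,x_u)$. Then $\sum_u\mu_u\le z$, and different $u$ involve disjoint sets of messages. Since $1-p\ge4^{-p}$ on $[0,1/2]$, the conditional probability of success is at most
$$\prod_u(1-4^{-\mu_u})\le\exp\Big(-\sum_u4^{-\mu_u}\Big)\le\exp\big(-n4^{-z/n}\big),$$
where the last step uses convexity. Splitting at $z_0=n\log n/(2\log4)$ and using Markov's inequality bounds the success probability by $1/z_0+e^{-\sqrt n}=O(1/(n\log n))$.

For the upper bound, attach to each input node a $D$-ary tree of height $R_n$, with $R_n$ as in Lemma 8(b) and $D=32nR_n^2$. Give each leaf $n$ pendant neighbors carrying the $n$ input features. Leaves then have $d=n+2$, as that lemma requires.

The actual messages along tree edges are obtained from those in the lemma by deleting each survivor independently with probability at most $n/D$. In the lemma, the expected number of visible tree edges is $R_n$. The success probability is therefore at least
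$$\frac1{16R_n}-\frac{nR_n}D=\frac1{32R_n}=\Omega\Big(\frac1{n\log n}\Big).\qquad∎$$
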